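# Task Diversity under Non-identical Covariates: An Exact Formula and a Faster Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for representation learning multiply the error on the source tasks by a task-diversity coefficient. When covariate distributions differ, the existing bound on this coefficient asks each source to cover the target by itself. We ask what happens when the sources cover the target only collectively. For linear heads on a nonlinear representation of width $r$, we compute the coefficient exactly. It is the term $\Lambda_{r+1}$ of an explicit sequence $\Lambda_1\le\Lambda_2\le\cdots$, in which $\Lambda_s$ measures the diversity of the sources that see $s$ inputs at once. The first term depends only on pooled coverage, and $\Lambda_{r+1}/\Lambda_1$ can be exponential in $r$. With $N$ samples from each of $T$ sources and a class $\mathcal G$ of complexity $\mathrm C(\mathcal G)$, we show:

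1. Empirical risk minimization has worst-case transfer error of order $\Lambda_{r+1}\sigma^2\mathrm C(\mathcal G)/(NT)$.
2. A new estimator replaces $\Lambda_{r+1}$ by $\Lambda_1$ in this term, without knowing the heads, the covariate distributions or the target. Dependence in the data affects only its burn-in.
3. The constant $\Lambda_1$ is minimax optimal, even for a learner that is given all the heads.

## 1 Introduction

A representation is usually pretrained on sources that see different parts of the input space. Robots with different dynamics visit different states, and different hospitals see different patients. One hopes that such sources together support a target that none of them resembles alone.

The theory of representation learning handles transfer in two steps (Du et al., 2021; Tripuraneni et al., 2020). It bounds the average source error of empirical risk minimization (ERM), and then multiplies by a *task-diversity* coefficient $\nu^{-1}$. With identical covariates, this coefficient is controlled by a number $\mu_F$ that depends only on the heads. Zhang, Lee, Ziemann, Pappas and Matni (2024) allow non-identical covariates and prove $\nu^{-1}\le\mu_{\mathsf X}\mu_F$, where $\mu_{\mathsf X}$ compares the target with each source separately. For a rich class this bound is infinite once every source has a blind spot, even if the sources pool to exactly the target distribution.

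This suggests a question. *What is the task diversity of sources that cover the target only together, and must a learner pay for it?*

### 1.1 Related Work

**Task diversity.** Tripuraneni et al. (2020), Xu and Tewari (2021) and Watkins et al. (2023) study nonlinear representations with a common covariate distribution. Du et al. (2021) allow different covariances for linear representations, provided each source dominates the target. The bound of Zhang et al. (2024) is the strongest we know for nonlinear classes with non-identical covariates. Sharp rates for shared linear subspaces (Niu et al., 2024; Cai, Chakraborty and Kpotufe, 2026) assume well-conditioned designs, so every source sees every direction.

**Partial coverage.** When all domains share one labeling function, it suffices that a mixture of the sources covers the target (Mansour et al., 2008). Here the relation between the labeling functions must itself be learned. Sets of $r+1$ coordinates govern the identifiability of an $r$-dimensional subspace from incomplete data (Pimentel-Alarcón et al., 2015). Certificates of similar size govern the number of samples per task in metalearning (Aliakbarpour et al., 2024). Our formula is a quantitative counterpart for covariate distributions.

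**Aggregation.** Our estimator builds on averaged exponential weights (Juditsky et al., 2008), with the second-order update of Catoni (2012). Experts that modify the learner's own prediction come from $\Phi$-regret (Gordon et al., 2008), and projections serve as such modifications in proximal regret (Cai, Daskalakis, Luo, Wei and Zheng, 2025). That convex hypotheses can be tested at a dimension-free cost goes back to Le Cam and Birgé; see Juditsky and Nemirovski (2021).

### 1.2 Contributions

- We find the smallest task-diversity coefficient valid for all representations of width $r$, for arbitrary heads and source distributions and any atomless target distribution. It shows that overspecifying the width can destroy task diversity.
- We prove that ERM pays this coefficient in the worst case.
- We give an estimator whose leading term has the constant of an oracle that knows the heads, and we prove a matching lower bound.

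**Theorem 1.1 (Main result, informal).** *After a burn-in, and up to logarithms, the worst-case target error of the ERM representation is at most*
$$\sigma^2\Big(\Lambda_{r+1}\frac{\mathrm C(\mathcal G)}{NT}+\Lambda_{r+1}\frac rN\Big),$$
*and the first term is attained. There is an estimator with error at most*
$$\sigma^2\Big(\Lambda_{1}\frac{\mathrm C(\mathcal G)}{NT}+\Lambda_{r+1}\frac rN\Big),$$
*and no estimator improves its first term.*

The first terms dominate when the representation has many more parameters than the heads.

**Notation.** We write $|\cdot|$ for the Euclidean norm. The symbols $c,c_1,c_2$ denote universal positive constants, and $\lesssim$ hides such a constant.

### 1.3 Problem Formulation

Task $0$ is the target and tasks $1,\dots,T$ are sources. Tasks are independent. Task $t$ produces a stationary sequence with covariate marginal $P_t$ on $\mathsf X$ and scalar labels
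$$y_i^{(t)}=f_t^\top g_\star(x_i^{(t)})+w_i^{(t)}.$$
The heads lie in the ball $\mathcal F\subset\mathbb R^r$ of radius $B_{\mathcal F}$, and $f_0\ne0$. The map $g_\star$ lies in a class $\mathcal G$ of maps $\mathsf X\to\mathbb R^r$ bounded by $B_{\mathcal G}$. Put $B=B_{\mathcal F}B_{\mathcal G}$. We observe $N$ samples per source and $N'$ target samples.

Let $\mathsf E_t$ denote expectation under $P_t$. For $H=(h_1,\dots,h_T)$, let $Hg$ be the function $(t,x)\mapsto h_t^\top g(x)$. Put $F=(f_1,\dots,f_T)$ and $m_\star=Fg_\star$. The symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\|\cdot\|_4$ refer to $L^2$ and $L^4$ when $t$ is uniform on $[T]$ and $x\sim P_t$. Our statistical results use two assumptions from Zhang et al. (2024).

**Assumption 1.2 (Noise).** Given $x^{(t)}_{1:i}$ and $y^{(t)}_{1:i-1}$, the noise $w_i^{(t)}$ is centered and $\sigma^2$-subgaussian.

**Assumption 1.3 (Hypercontractivity).** For some $K\ge1$, all $H\in\mathcal F^T$ and $g\in\mathcal G$ satisfy $\|Hg-m_\star\|_4^4\le K\|Hg-m_\star\|^4$.

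We measure a representation by
$$\mathcal E_t(g,g_\star)=\min_{h\in\mathbb R^r}\mathsf E_t(h^\top g-f_t^\top g_\star)^2,\qquad \mathcal E_{1:T}=\frac1T\sum_{t=1}^T\mathcal E_t,$$
and omit $g_\star$ when it is clear. Task diversity at level $\nu$ means that $\mathcal E_0(g)\le\nu^{-1}\mathcal E_{1:T}(g)$ for all $g$.

No linear head on $g$ has target excess risk below $\mathcal E_0(g)$. Conversely, with iid target samples, least squares on the features $g(x)$, clipped to $[-B,B]$, has expected excess risk
$$\lesssim\ \mathcal E_0(g)+(\sigma^2+B^2)\frac{r\log(eN')}{N'}\tag{1}$$
(Györfi et al., 2002, Theorem 11.3). We therefore focus on $\mathcal E_0$. The ERM representation $\hat g$ comes from minimizing the total squared source loss over $\mathcal F^T\times\mathcal G$.

## 2 Main Results

Section 2.1 computes the task-diversity coefficient, and Section 2.2 shows that it governs ERM. Section 2.3 gives the new estimator and proves its optimality. Proofs are in Appendix A.

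### 2.1 An Exact Formula for Task Diversity

Let $p_t$ be the density, with respect to $P_0$, of the absolutely continuous part of $P_t$. Let $\mathcal R\subset[0,\infty)^T$ be the support of the law of $p(X)=(p_1(X),\dots,p_T(X))$ for $X\sim P_0$. A point of $\mathcal R$ records how often each source sees one target input.

**Definition 2.1 (Coverage of order $s$).** For weights $a\in[0,\infty)^T$, let
$$\mu(a)=\inf\Big\{\lambda\ge0:\ f_0f_0^\top\preceq\frac\lambda T\sum_{t=1}^Ta_tf_tf_t^\top\Big\},\qquad\inf\emptyset=\infty.$$
Define
$$\Lambda_s=\sup\mu(a),\qquad a_t=\Big(\sum_{j=1}^s\frac{\pi_j}{q_{j,t}}\Big)^{-1}.$$
The supremum is over $q_1,\dots,q_s\in\mathcal R$ and positive $\pi_1,\dots,\pi_s$ summing to one. We set $a_t=0$ if some $q_{j,t}=0$.

Each source is thus weighted by the *harmonic mean* of its density at $s$ inputs. A source that misses any one of them receives no weight. Repetitions are allowed, so $0<\Lambda_1\le\Lambda_2\le\cdots$. If $\mathcal R$ is finite, then $\Lambda_s<\infty$ exactly when, for any $s$ of its points, $f_0$ lies in the span of the heads of the sources that see all of them.

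**Theorem 2.2 (Exact task diversity).**

*(a) For all bounded $g,g_\star,\Delta:\mathsf X\to\mathbb R^r$, whenever the constant is finite,*
$$\mathcal E_0(g,g_\star)\le\Lambda_{r+1}\,\mathcal E_{1:T}(g,g_\star),\tag{2}$$
$$\mathsf E_0(f_0^\top\Delta)^2\le\Lambda_1\|F\Delta\|^2.\tag{3}$$

*(b) If $P_0$ is atomless, neither inequality holds with a smaller constant. This includes the case of an infinite constant.*

*(c) Let $P_0$ be atomless and let $f_0,\dots,f_T$ span a space of dimension $r_\star$. Fix any bounded $g_\star$ whose $r_\star$ coordinates in that space are linearly independent in $L^2(P_0)$. For every $0<\lambda<\Lambda_{r-r_\star+1}$, there are bounded $g$ with arbitrarily small $\mathcal E_{1:T}(g)$ and $\mathcal E_0(g)>\lambda\,\mathcal E_{1:T}(g)$.*

The number $r+1$ arises because the target residual satisfies $r$ normal equations, and the extreme distributions satisfying them have at most $r+1$ atoms. Inequality (3) is the analogue of (2) when the heads are held at their true values.

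**Remark 2.3 (Comparison).** The head-coverage coefficient of Zhang et al. is $\mu_F=\mu(1,\dots,1)$, so identical covariates give $\Lambda_s=\mu_F$ for every $s$. Their $\mu_{\mathsf X}$, taken uniformly over $(g,g_\star)$, equals $\max_t\operatorname{ess\,sup}1/p_t$. Every $a_t$ is then at least $1/\mu_{\mathsf X}$, so $\Lambda_s\le\mu_{\mathsf X}\mu_F$ for all $s$. For a particular small class, their class-dependent $\mu_{\mathsf X}$ may be smaller.

**Remark 2.4 (Overspecified width).** Zhang et al. point out that their bound tolerates a width larger than necessary. Part (c) shows that this relies on each source covering the target. In general, each spare coordinate raises by one the order of coverage that is necessary.

### 2.2 ERM Pays the Full Coefficient

For finite $\mathcal G$ and iid samples, Zhang et al. (2024, Section 2.2) bound the source error of ERM. Let $\mathrm L=Tr\log(e+BNT/\sigma)+\log(|\mathcal G|/\delta)$. If $NT\gtrsim K\mathrm L$, then $\mathcal E_{1:T}(\hat g)\lesssim\sigma^2\mathrm L/(NT)$ with probability $1-\delta$. With (2), this gives
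$$\mathcal E_0(\hat g)\lesssim\Lambda_{r+1}\,\sigma^2\,\mathrm L/(NT).\tag{4}$$

Sharpness of (2) does not by itself imply that ERM selects a bad representation. We show next that it can. In our lower bounds, the *Gaussian setting* means iid samples, independent $\mathcal N(0,\sigma^2)$ noise, and arbitrary fixed heads, bounds $B_{\mathcal F},B_{\mathcal G}$ and atomless $P_0,\dots,P_T$. The constant $A$ may depend on these and on $\lambda$, but not on $N$, $N'$ or $M$.

**Theorem 2.5 (Lower bound for ERM).** *In the Gaussian setting, let $0<\lambda<\Lambda_{r+1}$. There is $A$ such that the following holds whenever $\log M\ge c_1Tr$ and $N\ge A\log M$. For some class of size $M+1$ and some $g_\star$ in it, Assumption 1.3 holds with $K\le A$, and with probability at least $1/2$,*
$$\mathcal E_0(\hat g)\ge c_2\lambda\sigma^2\frac{\log M}{NT}.$$

### 2.3 Learning at the Pooled Rate

By Theorem 2.2, an error of the form $F(g-g_\star)$ costs only $\Lambda_1$, whereas other errors can cost $\Lambda_{r+1}$. We therefore seek a predictor that is much closer to the convex set $F\operatorname{conv}(\mathcal G)$ than to $m_\star$ itself. This set is unknown, but only $Tr$ parameters describe it. We show that one can approach it at a cost that depends on those parameters alone.

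Put $\kappa=1+B^2/\sigma^2$ and $\gamma=1/(\kappa N)$. Let $\mathcal G_0\subset\mathcal G$ be a finite $\gamma B_{\mathcal G}$-cover in the supremum norm. Let $\mathcal N\subset\mathcal F^T$ be a product of minimal $\gamma B_{\mathcal F}$-nets. Define
$$\mathrm C(\mathcal G)=\log|\mathcal G_0|,\qquad L_F=Tr\log(3\kappa N)\ge\log|\mathcal N|,\qquad L=L_F+\mathrm C(\mathcal G).$$

**The estimator.** Fix a block length $k$. Cut each source trajectory into $J=\lfloor N/2k\rfloor$ blocks of length $k$, separated by gaps of length $k$. Let $n=\lfloor JT/6\rfloor$. Form $3n$ *episodes*, each by drawing a uniform source and taking its next unused block. If a source runs out, return any element of $\mathcal G$. Ties below are broken by any measurable rule.

1. **Screen.** Let $\hat R$ be the mean squared loss on the first samples of the first $n$ episodes. Let $\tau=64\kappa\sigma^2L/n$. Keep the set $\mathcal D$ of pairs $d=(H,g)\in\mathcal N\times\mathcal G_0$ whose loss is within $3\tau$ of the minimum. We also write $d$ for the function $Hg$. A *mixture* is a probability vector on $\mathcal D$, and it predicts with the corresponding average.

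2. **Measure distances.** On the first samples of the next $n$ episodes, estimate every $\|d-d'\|^2$ by the median of $\lceil24L\rceil$ group means. Choose points $\Phi_d\in\mathbb R^{|\mathcal D|}$ whose squared distances fit these estimates with the least maximum error. Extend $\Phi$ linearly to mixtures.

3. **Seek consensus.** The *experts* are the singletons of $\mathcal D$ and the nonempty *fibres* $\{(H,g)\in\mathcal D\}$, one for each $H$. Let $\mathcal K_e$ be the set of mixtures supported on expert $e$. The weights $\omega_1$ spread mass $1/2$ uniformly over each kind of expert. In round $j=1,\dots,n$, choose $v_{j,e}\in\mathcal K_e$ jointly to minimize
$$\sum_e\omega_{j,e}|\Phi v_{j,e}-\Phi m_j|^2,\qquad m_j=\sum_e\omega_{j,e}v_{j,e}.$$
Let $G_{j,e}$ be the mean squared loss of $m_j$ minus that of $v_{j,e}$ on episode $2n+j$. With $\eta=k/(8\sigma^2)$, update
$$\omega_{j+1,e}\propto\omega_{j,e}\big(1+\eta G_{j,e}+\tfrac12\eta^2G_{j,e}^2\big).$$

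4. **Project.** Let $\bar m=\frac1n\sum_jm_j$. Among mixtures supported on a single fibre, take the one whose image under $\Phi$ is nearest to $\Phi\bar m$. It has the form $\tilde H\tilde g$ with $\tilde g\in\operatorname{conv}(\mathcal G)$. Return $\tilde g$.

The output has width $r$ and uses no target data. Let $\beta(k)$ bound the $\beta$-mixing coefficients of the source sequences $(x_i^{(t)},y_i^{(t)})$. These are at most the $\phi$-mixing coefficients, and for iid data one may take $k=1$.

**Theorem 2.6 (Transfer at the pooled rate).** *Let Assumptions 1.2 and 1.3 hold and let $\Lambda_{r+1}<\infty$. Then*
$$\mathsf E\,\mathcal E_0(\tilde g)\lesssim\sigma^2\Big(\Lambda_1\frac{\mathrm C(\mathcal G)}{NT}+\Lambda_{r+1}\frac{r\log(3\kappa N)}N\Big),$$
*provided that $NT\beta(k)\le\gamma$, $N\ge24k\log(3T/\gamma)$, and*
$$N\ge c\,k^3\kappa^2K\Big(\frac{\Lambda_{r+1}}{\Lambda_1}\Big)^2\Big(r\log(3\kappa N)+\frac{\mathrm C(\mathcal G)}T\Big).\tag{5}$$

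The proof applies (2) and (3) only to functions in the linear span of $\mathcal G$. Any ordered pair of positive constants valid on that span may replace $\Lambda_1\le\Lambda_{r+1}$.

The next two results show that the leading term is optimal and that coverage of order $r+1$ is needed.

**Theorem 2.7 (Minimax lower bound).** *In the Gaussian setting, let $0<\lambda<\Lambda_1$. There is $A$ such that, whenever $M\ge16$ and $N\ge A\log M$, some class of size $M$ with $K\le A$ has the following property. Every predictor $\hat y$ built from the source and target samples, even with knowledge of all heads and covariate distributions, satisfies*
$$\max_{g_\star\in\mathcal G}\mathsf E\,\mathsf E_0(\hat y-f_0^\top g_\star)^2\ge\frac{\sigma^2\log M}{16\,(N'+NT/\lambda)}.$$

**Proposition 2.8 (Order $r$ is not enough).** *For all $\ell>r$, there is a finite family of instances, each with $\Lambda_r<\infty$, on which every estimator of width less than $\ell$ that uses only source data has worst-case $\mathsf E\,\mathcal E_0$ bounded away from zero uniformly in $N$.*

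To compare the bounds, fix a Gaussian setting with $\Lambda_{r+1}<\infty$ and a large enough $K$. Let $N\to\infty$ with, for instance, $\log|\mathcal G|\asymp N^{1/2}$ and $N'\asymp N^{3/4}$. By (1) and Theorems 2.6 and 2.7, the minimax excess risk for the worst such class has order
$$\Lambda_1\sigma^2\frac{\log|\mathcal G|}{NT}.$$
By (4) and Theorem 2.5, the worst-case error of the ERM representation is larger by the factor $\Lambda_{r+1}/\Lambda_1$, up to universal constants.

## 3 Worked Examples

In both examples, $P_0$ is uniform on $[0,1]$ and equals the average of the source distributions. All heads equal $f_0$, so $\mu(a)=T/\sum_ta_t$ and $\Lambda_1=1$.

**Two tilted sources.** Let $p_1=1+\theta$ on the left half and $p_1=1-\theta$ on the right half, and let $p_2=2-p_1$. The sum $a_1+a_2$ is convex and symmetric in $\pi$, so it is smallest at equal weights. Hence $\Lambda_2=1/(1-\theta^2)$. As $\theta\to1$, ERM is suboptimal by an unbounded factor, already for $r=1$ and $T=2$.

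**Sources that each see half the inputs.** Divide $[0,1]$ into $2\ell$ equal cells. For each set of $\ell$ cells, take one source that is uniform on their union. A source has weight $2$ if it contains all the chosen cells and weight $0$ otherwise. Therefore
$$\Lambda_s=\frac12\prod_{i=0}^{s-1}\frac{2\ell-i}{\ell-i}\ge2^{s-1}\quad(s\le\ell),\qquad\Lambda_{\ell+1}=\infty.$$
Here the uniform $\mu_{\mathsf X}$ is infinite, yet task diversity holds at every width $r<\ell$ and fails at width $\ell$. Below that threshold, ERM loses a factor of at least $2^r$, which Theorem 2.6 removes from the leading term.

The gap does not depend on overspecification. Let $|f_0|=1$ and replace each source by $r$ copies with orthonormal heads. This multiplies every $\Lambda_s$ by $r$ and leaves their ratios unchanged.

## 4 Discussion

Under non-identical covariates, two constants govern transfer. Coverage of order $r+1$ decides whether a good source fit certifies a good target fit. Pooled coverage sets the optimal cost of learning the representation. They coincide when covariates are identical, so the distinction is invisible in that setting.

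We treat scalar labels, and our sharpness statements are worst-case over classes. The estimator enumerates a cover and is not computationally efficient. Its burn-in is larger than that of ERM. We have not shown that this burn-in, or the term $\Lambda_{r+1}r/N$, is optimal.

## A Proofs for Section 2

We use four classical facts.

- **Richter's theorem.** The mean of an integrable random vector is a finite convex combination of its values on any set of full measure.
- **Lyapunov's theorem.** Given finitely many atomless finite signed measures, some $\pm1$-valued function integrates to zero against all of them.
- **Blocking** (Yu, 1994). The joint law of $J$ blocks separated by gaps of length $k$ is within $(J-1)\beta(k)$, in total variation, of the product of their marginals.
- **Median of means** (Lugosi and Mendelson, 2019, Theorem 2). Let $\delta\le1/2$. From $n\ge\lceil8\log(1/\delta)\rceil$ iid samples of variance $V$, the median of $\lceil8\log(1/\delta)\rceil$ group means has error $\lesssim\sqrt{V\log(1/\delta)/n}$ with probability $1-\delta$.

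### A.1 Proof of Theorem 2.2

The harmonic means of Definition 2.1 satisfy, for every real $b$,
$$a_tb^2=\min\Big\{\sum_j\pi_jq_{j,t}\theta_j^2:\ \sum_j\pi_j\theta_j=b\Big\}.\tag{6}$$
If all $q_{j,t}>0$, this is Cauchy–Schwarz, with equality at $\theta_j=ba_t/q_{j,t}$. Otherwise both sides vanish.

**Part (a).** For $P_0$-almost every $x$ we have $p(x)\in\mathcal R$, and hence
$$f_0f_0^\top\preceq\frac{\Lambda_1}T\sum_tp_t(x)f_tf_t^\top.$$
Evaluate these quadratic forms at $\Delta(x)$, integrate, and use $p_tP_0\le P_t$. This proves (3).

For (2), let $h_t$ attain $\mathcal E_t(g,g_\star)$. Put $e_t=f_t^\top g_\star-h_t^\top g$ and $u=e_0$. The normal equations give $\mathsf E_0[ug]=0$. Define
$$\Psi=u^2-\frac{\Lambda_{r+1}}T\sum_{t=1}^Tp_te_t^2.$$
It suffices to prove $\mathsf E_0\Psi\le0$.

Richter's theorem gives a finitely supported probability $Q$ on $\{x:p(x)\in\mathcal R\}$ with $\mathsf E_Q[ug]=0$ and $\mathsf E_Q\Psi=\mathsf E_0\Psi$. The probabilities on its support that annihilate $ug$ form a polytope with $r+1$ equality constraints. Replace $Q$ by a vertex that maximizes $\mathsf E_Q\Psi$. This vertex has at most $r+1$ atoms.

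Let $S=\mathsf E_Qu^2$. If $S=0$, then $\mathsf E_Q\Psi\le0$ and we are done. Otherwise, let $x_j$ range over the atoms at which $u\neq0$, and set
$$\pi_j=Q(x_j)u(x_j)^2/S,\qquad q_j=p(x_j),\qquad z=\mathsf E_Q[ug_\star]/S.$$
Since $\mathsf E_Q[ug]=0$,
$$f_t^\top z=\frac{\mathsf E_Q[ue_t]}S=\sum_j\pi_j\frac{e_t(x_j)}{u(x_j)}\qquad(0\le t\le T).$$
In particular $f_0^\top z=1$. Applying (6) with $\theta_j=e_t(x_j)/u(x_j)$ gives $\mathsf E_Q[p_te_t^2]\ge Sa_t(f_t^\top z)^2$. Since $\mu(a)\le\Lambda_{r+1}$,
$$\frac{\Lambda_{r+1}}T\sum_t\mathsf E_Q[p_te_t^2]\ge S(f_0^\top z)^2=S.$$
Thus $\mathsf E_0\Psi\le\mathsf E_Q\Psi\le0$.

The remaining parts, and Theorems 2.5 and 2.7, use one construction.

**Lemma A.1.** *Let $P_0$ be atomless and $0<\lambda<\Lambda_s$. There are $z\in\mathbb R^r$, vectors $b_t\in\mathbb R^{s-1}$, and bounded functions $u:\mathsf X\to\mathbb R$ and $\psi:\mathsf X\to\mathbb R^{s-1}$ such that*
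$$f_0^\top z=1,\quad\mathsf E_0u^2=1,\quad\mathsf E_0[u\psi]=0,\quad\frac1T\sum_t\mathsf E_t\big((f_t^\top z)u-b_t^\top\psi\big)^2<\frac1\lambda.\tag{7}$$
*Moreover, $u$ and $\psi$ can be made orthogonal in $L^2(P_0)$ to finitely many given bounded functions.*

*Proof.* Choose $q_j,\pi_j$ with $\mu(a)>\lambda$. Then some $z$ satisfies $f_0^\top z=1$ and $\frac1T\sum_ta_t(f_t^\top z)^2<1/\lambda$. Let $(\theta_{t,j})_j$ attain (6) for $b=f_t^\top z$.

Fix $\varepsilon>0$. Since $q_j\in\mathcal R$ and $P_0$ is atomless, there are disjoint sets $A_j$ of positive $P_0$-measure on which $|p-q_j|\le\varepsilon$. Removing a $P_0$-null set, we may assume that the singular parts of all $P_t$ vanish on them. Put
$$\phi_j=\xi_j\mathbf 1_{A_j}\sqrt{\pi_j/P_0(A_j)},$$
where Lyapunov's theorem supplies signs $\xi_j(x)$ that make $\phi_j$ orthogonal to the given functions.

Let $u=\sum_j\phi_j$, and let $\psi$ be a basis of
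$$W=\Big\{\sum_j\theta_j\phi_j:\ \sum_j\pi_j\theta_j=0\Big\}.$$
Then $\mathsf E_0u^2=1$ and $u\perp W$. The function $(f_t^\top z)u-\sum_j\theta_{t,j}\phi_j$ lies in $W$, so it equals $b_t^\top\psi$ for some $b_t$. Finally,
$$\mathsf E_t\Big(\sum_j\theta_{t,j}\phi_j\Big)^2\le a_t(f_t^\top z)^2+\varepsilon\sum_j\pi_j\theta_{t,j}^2.$$
A small enough $\varepsilon$ gives (7). ∎

**Part (b).** Apply the lemma with $s=r+1$, and take $g_\star=uz$ and $g=\psi$. Then $\mathcal E_0=1$ and $\mathcal E_{1:T}<1/\lambda$. For (3), apply it with $s=1$ and take $\Delta=uz$.

**Part (c).** Rotate so that the heads lie in the first $r_\star$ coordinates, and regard them as vectors in $\mathbb R^{r_\star}$. Let $\chi$ consist of those coordinates of $g_\star$, and let $\Sigma=\mathsf E_0[\chi\chi^\top]\succ0$. Apply the lemma in $\mathbb R^{r_\star}$ with $s=r-r_\star+1$ and with $u,\psi$ orthogonal to $\chi$. Set $g=(\chi-\varepsilon uz,\ \psi)$.

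The source heads $(f_t,\varepsilon b_t)$ show that $\mathcal E_{1:T}(g)/\varepsilon^2$ is at most the average in (7). On the target, write the first block of the head as $f_0+h$. Orthogonality gives
$$\mathcal E_0(g)=\min_h\big\{h^\top\Sigma h+\varepsilon^2(1+h^\top z)^2\big\}=\frac{\varepsilon^2}{1+\varepsilon^2z^\top\Sigma^{-1}z}.$$
Let $\varepsilon\to0$. ∎

### A.2 Proof of Theorem 2.5

We make many perturbed copies of a bad representation, so that one of them fits the noise.

**The class.** Apply Lemma A.1 with $s=r+1$. Since (7) is strict, we may assume that some $b_t\neq0$. After rescaling $\psi$, all $b_t$ lie in $\mathcal F$. Choose $v$ with $\frac1T\sum_t(b_t^\top v)^2=1$.

Repeated use of Lyapunov's theorem gives sign functions $\xi_1,\dots,\xi_M$ that are orthogonal to each other and to $u,\psi$ under each of $P_0,\dots,P_T$. For $D$ of order $\sigma\sqrt{\log M}$, fixed below, put $\alpha^2=D^2/(NT)$ and $\varepsilon^2=\lambda\alpha^2$. The class consists of
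$$g_\star=\varepsilon uz,\qquad g_i=\varepsilon\psi+\alpha\xi_iv\quad(i\in[M]).$$
These maps are bounded by $B_{\mathcal G}$ when $A$ is large. Every coordinate of $g_i$ is orthogonal to $u$ under $P_0$, so $\mathcal E_0(g_i)=\varepsilon^2=\lambda D^2/(NT)$.

On each task, a prediction error is an element of the fixed finite-dimensional space $\operatorname{span}(u,\psi)$ plus an orthogonal multiple of a sign function. Its $L^4(P_t)$ norm is therefore at most a constant times its $L^2(P_t)$ norm, with the constant independent of $N$ and $M$. Averaging over tasks costs a factor of at most $T$ in $K$. This verifies Assumption 1.3.

**ERM selects a copy.** Work in $\mathbb R^{NT}$. Let $\mathbf w$ be the noise vector. Let $\mathbf b$ and $\mathbf d_i$ list the sampled values of $\varepsilon(b_t^\top\psi-(f_t^\top z)u)$ and $\alpha(b_t^\top v)\xi_i$. Then $\mathsf E|\mathbf b|^2\le D^2$ and $|\mathbf d_i|=D$. Let $\Pi$ project onto the space of predictions based on $g_\star$, which has dimension at most $Tr$.

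The following five statements hold, each outside a further event of probability at most $1/10$.

- $|\mathbf b|^2\le10D^2$, by Markov's inequality.
- $|\mathbf w^\top\mathbf b|\le4\sigma D$, by Chebyshev's inequality.
- $|\Pi\mathbf w|^2\le10\sigma^2Tr$, by Markov's inequality.
- $|\mathbf d_i-\mathbf d_j|\ge D$ for all $i\ne j$. Indeed, $\mathbf d_i^\top\mathbf d_j$ is a sum of independent centered terms whose squared bounds total at most $D^4/N$. By Hoeffding's inequality it exceeds $D^2/2$ with probability at most $e^{-N/8}$, and $M^2e^{-N/8}\le1/10$ for large $A$.
- $\max_i\mathbf w^\top\mathbf d_i\ge c\sigma D\sqrt{\log M}-3\sigma D$. Given the preceding separation, this follows from Sudakov's minoration and Gaussian concentration.

Fix $D=c\sigma\sqrt{\log M}/22$. With heads $b_t$, the loss of the best copy, minus $|\mathbf w|^2$, is
$$\min_i\big\{|\mathbf b+\mathbf d_i|^2-2\mathbf w^\top(\mathbf b+\mathbf d_i)\big\}\le22D^2+14\sigma D-44D^2.$$
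For $g_\star$ with any heads, the same quantity is at least $-|\Pi\mathbf w|^2\ge-10\sigma^2Tr$. If $\log M\ge c_1Tr$ with $c_1$ large, the copy has strictly smaller loss. ∎

### A.3 Proof of Theorem 2.6

**Independent episodes.** The burn-in gives $J\ge N/4k\ge6$ and $NT/48k\le n\le NT/12$. Each source is drawn a binomial number of times with mean at most $J/2$. Hence some source runs out with probability at most $Te^{-J/6}\le\gamma$. Blocking costs at most $NT\beta(k)\le\gamma$.

Outside an event of probability $2\gamma$, the episodes therefore coincide with iid episodes, which we analyze from now on. By (3), every $g$ satisfies
$$\mathcal E_0(g)\le\mathsf E_0(f_0^\top g_\star)^2\le\Lambda_1B^2.$$
Since $\gamma B^2\le\sigma^2/N$, events of probability $O(\gamma)$ contribute $O(\Lambda_1\sigma^2/N)$ to the risk and may be discarded.

Let $d^\circ=(F^\circ,g^\circ)\in\mathcal N\times\mathcal G_0$ approximate $(F,g_\star)$. Then $|d^\circ-m_\star|\le2\gamma B$ pointwise.

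**Step 1.** Fix $d$ and put $b=d-m_\star$, so $|b|\le2B$. The excess loss on one sample is $Z=b^2-2bw$. Let $\theta=\pm1/(32\kappa\sigma^2)$. Assumption 1.2 and the inequality $e^x\le1+x+x^2$ for $|x|\le1$ give
$$\mathsf Ee^{\theta Z}\le\mathsf Ee^{(\theta+2\theta^2\sigma^2)b^2}\le\exp\big((\theta+2\theta^2\sigma^2+16\theta^2B^2)\|b\|^2\big)\le\exp\big((\theta+|\theta|/2)\|b\|^2\big).$$
Apply Markov's inequality and a union bound. With probability at least $1-2e^{-L}\ge1-\gamma$, every $d$ satisfies
$$\big|\hat R(d)-\hat R(m_\star)-\|d-m_\star\|^2\big|\le\tfrac12\|d-m_\star\|^2+\tau.$$
Also $\frac32\|d^\circ-m_\star\|^2\le6\sigma^2/N\le\tau$. It follows that $d^\circ\in\mathcal D$ and that $\|d-m_\star\|^2\le12\tau$ for all $d\in\mathcal D$. Assumption 1.3 and convexity then give
$$\|m-m_\star\|_4^4\le144K\tau^2\quad\text{for every mixture }m.\tag{8}$$

**Step 2.** By (8), each $(d-d')^2$ has variance $\lesssim K\tau^2$. Condition (5) ensures $n\ge\lceil24L\rceil$. Apply the median-of-means bound with $\delta=e^{-3L}$ to the at most $e^{2L}$ pairs. With probability at least $1-\gamma$, all estimates have error at most
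$$\zeta=c\,\tau\sqrt{KL/n}.$$
The true distances can be realized in $\mathbb R^{|\mathcal D|}$. Hence $|\Phi_d-\Phi_{d'}|^2$ is within $2\zeta$ of $\|d-d'\|^2$.

In any inner product space, coefficients $\alpha,\alpha'$ that each sum to zero satisfy
$$\Big\langle\sum_d\alpha_dd,\sum_{d'}\alpha'_{d'}d'\Big\rangle=-\frac12\sum_{d,d'}\alpha_d\alpha'_{d'}\|d-d'\|^2.$$
Consequently, for all mixtures $m,m',v,v'$,
$$\big|\langle m-m',v-v'\rangle-(\Phi m-\Phi m')^\top(\Phi v-\Phi v')\big|\le4\zeta.\tag{9}$$
We now condition on the first $2n$ episodes and on the events of Steps 1 and 2.

**Step 3, one round.** Condition on the earlier rounds, drop the index $j$, and put $\delta_e=v_e-m$. On the current episode,
$$G_e=\frac2k\sum_{i=1}^kw_i\delta_e(t,x_i)+\frac1k\sum_{i=1}^k\big[2(m_\star-m)\delta_e-\delta_e^2\big](t,x_i).$$
The first term is a sum of martingale differences, with second moment at most $4\sigma^2\|\delta_e\|^2/k$. The second has second moment $\lesssim K\tau^2$, by Jensen's inequality, Cauchy–Schwarz and (8). Therefore
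$$\mathsf EG_e=2\langle m_\star-m,\delta_e\rangle-\|\delta_e\|^2,\qquad\eta\,\mathsf EG_e^2\le\|\delta_e\|^2+c\eta K\tau^2.\tag{10}$$
Put $\rho=\zeta+\eta K\tau^2+\gamma B^2$. Since $\sum_e\omega_e\delta_e=0$,
$$\sum_e\omega_e\,\mathsf E\big[G_e+\tfrac\eta2G_e^2\big]\le c\rho.\tag{11}$$

Next, $\Phi v_e$ is the point of $\Phi\mathcal K_e$ nearest to $\Phi m$. Otherwise, since $\omega_e>0$, moving it to the nearest point would lower the objective, and recentering at the new mean could only lower it further.

Suppose that expert $e$ contains $d^\circ$. Convexity of $\mathcal K_e$ gives $(\Phi d^\circ-\Phi v_e)^\top(\Phi v_e-\Phi m)\ge0$. By (9) and the choice of $d^\circ$,
$$\langle m_\star-v_e,\delta_e\rangle\ge-4\zeta-4\gamma B^2.$$
The first identity in (10) can be written as $\mathsf EG_e=\|\delta_e\|^2+2\langle m_\star-v_e,\delta_e\rangle$. Hence
$$\mathsf E\big[G_e-\tfrac\eta2G_e^2\big]\ge\tfrac12\|\delta_e\|^2-c\rho.\tag{12}$$

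**Step 3, all rounds.** For real $x$ we have $(1+x+x^2/2)(1-x+x^2/2)\ge1$, and both factors are positive. Hence $\log(1+x+x^2/2)\ge x-x^2/2$. Expand the inequality $\log\omega_{n+1,e}\le0$, and bound each normalizing constant using $\log(1+x)\le x$. This gives
$$\sum_j\big(G_{j,e}-\tfrac\eta2G_{j,e}^2\big)\le\frac{\log(1/\omega_{1,e})}\eta+\sum_j\sum_{e'}\omega_{j,e'}\big(G_{j,e'}+\tfrac\eta2G_{j,e'}^2\big).$$
Take expectations and use (11), (12) and $1/(\eta n)\lesssim\sigma^2/(NT)$. For every expert $e$ containing $d^\circ$, Jensen's inequality yields
$$\mathsf E\Big\|\bar m-\frac1n\sum_jv_{j,e}\Big\|^2\lesssim\frac{\sigma^2\log(1/\omega_{1,e})}{NT}+\rho.$$

Apply this to the singleton $\{d^\circ\}$ and to the fibre of $F^\circ$. For the fibre, the average of the $v_{j,e}$ equals $F^\circ\bar g$ for some random $\bar g\in\operatorname{conv}(\mathcal G)$. We obtain
$$\mathsf E\|\bar m-d^\circ\|^2\lesssim\frac{\sigma^2L}{NT}+\rho,\qquad\mathsf E\|\bar m-F^\circ\bar g\|^2\lesssim\frac{\sigma^2L_F}{NT}+\rho.\tag{13}$$
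In the second bound, $\mathrm C(\mathcal G)$ enters only through the remainder $\rho$.

**Step 4.** By (9), $\|\tilde H\tilde g-\bar m\|^2\le\|F^\circ\bar g-\bar m\|^2+8\zeta$. Also $\|F^\circ\bar g-F\bar g\|\le\gamma B$. With (13), these give
$$\mathsf E\|\tilde H\tilde g-F\bar g\|^2\lesssim\frac{\sigma^2L_F}{NT}+\rho,\qquad\mathsf E\|F(\bar g-g_\star)\|^2\lesssim\frac{\sigma^2L}{NT}+\rho.$$
Inequality (2) holds for every pair of bounded maps, so we may apply it with $\bar g$ in the role of the true representation. Together with (3), this gives
$$\begin{aligned}\mathcal E_0(\tilde g,g_\star)&\le2\mathcal E_0(\tilde g,\bar g)+2\mathsf E_0\big(f_0^\top(\bar g-g_\star)\big)^2\\&\le2\Lambda_{r+1}\|\tilde H\tilde g-F\bar g\|^2+2\Lambda_1\|F(\bar g-g_\star)\|^2.\end{aligned}$$
Thus
$$\mathsf E\,\mathcal E_0(\tilde g)\lesssim\frac{\sigma^2(\Lambda_1L+\Lambda_{r+1}L_F)}{NT}+\Lambda_{r+1}\rho.$$

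It remains to bound $\rho$. Put $\epsilon=L/(NT)$ and $\vartheta=k^3\kappa^2K\epsilon$. Since $L/n\le48k\epsilon$,
$$\zeta\lesssim\sigma^2\epsilon\sqrt\vartheta,\qquad\eta K\tau^2\lesssim\sigma^2\epsilon\,\vartheta.$$
Condition (5) gives $\sqrt\vartheta\le\Lambda_1/\Lambda_{r+1}\le1$. Hence $\Lambda_{r+1}\rho\lesssim\Lambda_1\sigma^2\epsilon+\Lambda_{r+1}\sigma^2/N$. Substituting $L=L_F+\mathrm C(\mathcal G)$ completes the proof. ∎

### A.4 Proofs of Theorem 2.7 and Proposition 2.8

*Proof of Theorem 2.7.* Apply Lemma A.1 with $s=1$. By Lyapunov's theorem, choose sign functions with $\mathsf E_t[u^2\xi_i\xi_j]=0$ for all $i\ne j$ and $0\le t\le T$. Put
$$g_i=\varepsilon\xi_iuz,\qquad\varepsilon^2=\frac{\sigma^2\log M}{4(N'+NT/\lambda)}.$$
These maps are bounded by $B_{\mathcal G}$ when $A$ is large. Every prediction error has the form $u(b\xi_i+b'\xi_j)$ with $i\ne j$. Its $L^4(P_t)$ norm is at most $(|b|+|b'|)\|u\|_{L^4(P_t)}$, and its $L^2(P_t)$ norm is $(b^2+b'^2)^{1/2}\|u\|_{L^2(P_t)}$. So Assumption 1.3 holds with $K$ independent of $N$, $N'$ and $M$.

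By (7), the Kullback–Leibler divergence between any two data laws is at most $\varepsilon^2(N'+NT/\lambda)/\sigma^2=\frac14\log M$. By Fano's inequality, every test of $i$ has average error probability at least $1/2$. The target regression functions are at squared distance $2\varepsilon^2$ from each other. Decoding $\hat y$ to the nearest one shows that its worst-case risk is at least $\varepsilon^2/4$. ∎

*Proof of Proposition 2.8.* Let $P_0$ be uniform on $\mathsf X=[\ell]$, let $|f_0|=1$, and use iid samples with Gaussian noise. For each $r$-subset $S$ and each $x\in S$, take a source that is uniform on $S$ and whose regression function on $S$ is $\mathbf 1_{\{x\}}$.

Choose $g_0:[\ell]\to\mathbb R^r$ such that any $r$ of its values are linearly independent. For small $\varepsilon>0$, the same holds for every
$$g_\theta(x)=g_0(x)+\varepsilon\theta_xf_0,\qquad\theta\in\{\pm1\}^\ell.$$
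Each $g_\theta$ realizes all the sources: the heads attached to $S$ are the dual basis of $\{g_\theta(x):x\in S\}$. Any $r$ inputs lie in some $S$, and the sources of that $S$ have weight $\ell/r$ and heads that span $\mathbb R^r$. Hence $\Lambda_r<\infty$ for every $\theta$.

The law of the source data does not depend on $\theta$. Draw $\theta$ uniformly. The estimator's features span a proper subspace of $\mathbb R^\ell$ that is independent of $\theta$. The expected squared $L^2(P_0)$ distance from $f_0^\top g_0+\varepsilon\theta$ to this subspace is therefore at least $\varepsilon^2/\ell$, for every $N$. ∎
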